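\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\def\X{{\mathbf X}}
\def\x{{\mathbf x}}
\def\Z{{\mathbf Z}}
\def\E{{\mathbb E}}
\def\Hv{{\mathcal H}}
\def\Lt{{\mathcal L}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Under Uniform Inputs, Only Canalizing Functions\\ Maximize the Total Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed output distribution, canalizing Boolean functions maximize the mutual information between the output and one chosen input. We consider the sum of these mutual informations over all inputs. Let the inputs be uniform and let the rarer output have probability $\alpha>0$. We show that, for every such $\alpha$ and every number of inputs, each maximizer of the sum is canalizing in exactly $\lfloor\log_2(1/\alpha)\rfloor$ variables, which is the largest number that $\alpha$ permits. Two constructions mark the limits of this result. For an interval of means and sufficiently many inputs, no further variable becomes canalizing once these variables are fixed. For strongly biased inputs, majority can beat every canalizing function of the same mean, even a randomized one.
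\end{abstract}

\section{Introduction}
Boolean networks are a standard model of gene regulation \cite{K69}. A special role is played by \emph{canalizing} functions, in which one value of one input decides the output. Such functions stabilize the network dynamics \cite{KPST04}.

Klotz, Kracht, Bossert and Schober \cite{KKBS12} showed that they are also extremal for information. Among functions with a given mean, the mutual information between the output and a chosen input is maximized by functions that are canalizing in that input. They closed by asking whether information about several variables is maximized by functions that are, in some sense, canalizing in all of them. The case of one fixed set of variables, observed jointly, is treated in \cite{KKBS14,C15}.

In these results the remaining inputs do not compete with the chosen ones. They do compete in the \emph{total} mutual information, the sum over all inputs. A function whose rarer output has probability $\alpha$ has at most $k=\lfloor\log_2(1/\alpha)\rfloor$ canalizing variables, whereas it can have any number of weakly informative ones. For the quadratic analogue of the sum, the first order Fourier weight, many weak variables are indeed better when $\alpha$ is small: Hamming balls beat subcubes.

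The total mutual information is at most the output entropy \cite{HSB}. For uniform inputs seen through binary symmetric noise, it is maximized by a dictator function. This was shown by Courtade and Kumar \cite{CK14} for balanced functions and by Javanmard and Woodruff \cite{JW26} in general. The latter proof also bounds the sum by $(1-\alpha)/\alpha$ times the information of a canalizing variable. The recent proofs of the Courtade--Kumar conjecture \cite{KT26,CGJ26,MB26} likewise single out the dictator. These bounds do not identify the maximizers at a prescribed unbalanced mean. There the natural candidates are the lexicographic, or nested canalizing, functions, but these are known to fail for the joint information under noise \cite{KOW}.

In this paper we show that, for uniform inputs and every mean, every maximizer of the noiseless total mutual information has the full number $k$ of canalizing variables. This replaces the factor $(1-\alpha)/\alpha$ by one smaller than $k+1$. We then show that no deeper canalizing structure can be guaranteed, and that the result does not extend to all product distributions.

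The maximum value is not known in closed form, so comparison with an explicit function is not enough. We use such a comparison only to show that the inputs are not too dependent given the rare output. This gives enough control to improve, by rearranging its own points, any candidate with fewer than $k$ canalizing variables. The use of convexity follows \cite{KKBS12}, the reduction to monotone functions follows \cite{CK14,JW26}, and the measure of dependence is the slack in the entropic proof of Chang's inequality \cite{IMR}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:MI} contains the results, first for uniform and then for product distributed inputs. They are discussed in Section \ref{sec:disc}. Four lemmas are proved in the Appendix.

\section{Basic Definitions and Notation}\label{sec:def}
\subsection{Boolean Functions and Fourier Analysis}
Let $\Omega=\{-1,+1\}$ and let $f:\Omega^n\to\Omega$ be a non-constant Boolean function (BF). Except in Section \ref{sec:prod}, the input $\X$ is uniform on $\Omega^n$. We write $\hat f(U)=\E[f(\X)\prod_{i\in U}X_i]$. Logarithms are natural unless a base is shown, $h$ is the binary entropy function, and $\|\cdot\|$ is the Euclidean norm.

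The \emph{density} of a subset $C$ of a cube is the fraction of the points that it contains. Its \emph{barycenter} $v(C)$ is the average of its points. After negating $f$ if necessary, the set $A=f^{-1}(+1)$ has density
$$
\alpha=\tfrac12\bigl(1-|\hat f(\emptyset)|\bigr)\le\tfrac12 ,
$$
and its barycenter has the coordinates $v_i=\hat f(\{i\})/(2\alpha)$. Let $\Z$ be uniform on $A$, and put $p_i=\Pr[Z_i=-1]=(1-v_i)/2$. Throughout,
$$
k=\lfloor\log_2(1/\alpha)\rfloor,\quad \gamma=2^k\alpha\in(\tfrac12,1],\quad \rho=\tfrac1\gamma-1 .
$$

\subsection{Canalizing Functions}
\begin{definition}
A BF is \emph{canalizing} in variable $i$ if it is constant on one of the half-cubes $x_i=+1$ and $x_i=-1$.
\end{definition}

If a non-constant BF is canalizing, we may restrict it to the other half-cube, and repeat this as long as the restriction is non-constant and canalizing. The largest possible number of steps is the \emph{canalizing depth} \cite{LDM}. The function is \emph{nested canalizing} if the process can end in a constant.

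Each canalizing variable confines $A$ to a half-cube. Hence $f$ has at most $k$ of them.

\section{Total Mutual Information of Boolean Functions}\label{sec:MI}
The total mutual information of $f$ is
$$
J(f)=\sum_{i=1}^n MI(f(\X);X_i).
$$
Let $r=\alpha/(1-\alpha)$ and
\begin{align}
\varphi(t)&=\ln2-h\Bigl(\frac{1-t}2\Bigr)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\nonumber\\
\psi(t)&=(1-\alpha)\varphi(t)+\alpha\,\varphi(rt)/r^2 .\label{eq:psi}
\end{align}
Since $\E[X_i\mid f=-1]=-rv_i$, we have $MI(f(\X);X_i)=r\psi(v_i)$. Thus
$$
J(f)=r\,\Psi(A),\qquad \Psi(A)=\sum_i\psi(v_i).
$$
The Taylor coefficients of $\psi$ lie between $0$ and those of $\varphi$. The first two are $1/2$ and $(1-r+r^2)/12$, so
\begin{equation}\label{eq:series}
t^2/2+t^4/16\le\psi(t)\le\varphi(t).
\end{equation}

A variable that falls short of being canalizing loses
$$
w(p)=\psi(1)-\psi(1-2p)=(1-\alpha)h(p)+\alpha\eta(p),
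$$
where $\eta(p)=[\varphi(r)-\varphi(r(1-2p))]/r^2$. On $(0,\frac12]$,
\begin{equation}\label{eq:eta}
\eta''\le-4,\quad \eta'(p)\ge2(1-2p),\quad \eta(p)\ge2p(1-p).
\end{equation}

\subsection{Maximizers under Uniform Distribution}
\begin{proposition}\label{prop:main}
Let the inputs be uniform, and let the non-constant BF $f$ maximize $J$ among all BFs with the same $n$ and the same $\hat f(\emptyset)$. Then $f$ is canalizing in exactly $k=\lfloor\log_2(1/\alpha)\rfloor$ variables.
\end{proposition}

\begin{IEEEproof}
Suppose that $f$ increases along one edge in direction $i$ and decreases along another. Sorting the values on all edges in this direction increases $|v_i|$ and preserves $|A|$ and the other $v_j$, which is impossible. After negating inputs we may therefore assume that $A$ is an increasing set. We must show that $p_i=0$ for $k$ indices.

The function $\Psi$ extends to a convex function of the weightings $\Omega^n\to[0,1]$ of total weight $|A|$. The extreme weightings are sets. Hence no weighting has a larger value than $A$.

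\smallskip\noindent\emph{Heavy and light variables.}
Call $i$ \emph{heavy} if $p_i<0.24$ and \emph{light} otherwise, and denote the two index sets by $\Hv$ and $\Lt$. Light variables have $0\le v_i\le0.52$. For $0\le t'\le t\le0.52$ the power series give
\begin{equation}\label{eq:light}
\varphi(t)\le0.526\,t^2,\quad \psi(t)-\psi(t')\le0.555\,(t^2-t'^2).
\end{equation}
With $W=\sum_{i\in\Hv}w(p_i)$ we have
\begin{equation}\label{eq:split}
\Psi(A)=|\Hv|\,\psi(1)-W+\sum_{i\in\Lt}\psi(v_i).
\end{equation}
Let $\xi^2=\sum_{i\in\Lt}v_i^2$. Lemmas \ref{lem:lex} and \ref{lem:light} in the Appendix show that
\begin{equation}\label{eq:apriori}
\Psi(A)\ge k\psi(1)+0.263\,\rho(1+\rho)-0.03,\quad \xi<0.91 .
\end{equation}
The last sum in \eqref{eq:split} is thus below $0.436$. Since $\psi(1)>1/2$, it follows that $|\Hv|\ge k$.

\smallskip\noindent\emph{Cells.}
Each assignment $c$ of the heavy variables cuts out of $A$ an increasing set $A_c\subseteq\Omega^{\Lt}$, which we call a cell. The points of $\Omega^{\Lt}\setminus A_c$ are its \emph{holes}. Put $\beta=|A|/2^{|\Lt|}=2^{|\Hv|-k}\gamma$ and
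$$
\pi_c=\frac{|A_c|}{|A|},\quad d_c=\frac1\beta-\pi_c,\quad u_c=\frac1{|A|}\sum_{\x\in A_c}\x .
$$
The cell has density $\beta\pi_c$ and its holes have density $\beta d_c$. The vectors $u_c$ are non-negative and sum to $(v_i)_{i\in\Lt}$.

Let $c=0$ be the assignment with all entries $+1$, and let $c=1$ be a largest among the other cells. As $A$ is increasing, we can choose it to have a single entry $-1$. The remaining cells are numbered $c\ge2$. Put
$$
\lambda=1-\pi_0,\qquad \epsilon=\lambda-\pi_1 .
$$
Clearly $\pi_1<0.24$. Lemma \ref{lem:heavy} shows that
\begin{equation}\label{eq:region}
\lambda\le0.2\quad\text{or}\quad\epsilon<0.04 .
\end{equation}
Hence $\lambda\le0.28$ and $\beta\le1/\pi_0<1.39$. So $|\Hv|$ is $k$ or $k+1$, and $\beta\pi_c<0.4$ for $c\ge1$.

If $\epsilon>0$, then by \eqref{eq:region}
\begin{equation}\label{eq:ell}
\ell:=\frac1\epsilon\sum_{c\ge2}\pi_c\ln\frac1{\pi_c}\ge\ln\frac1{\min(\epsilon,\pi_1)}\ge\ln10 .
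\end{equation}
Write $m(\delta)=\sqrt{2\ln(3/(4\delta))}$. Lemma \ref{lem:norm} and Jensen's inequality give
\begin{equation}\label{eq:norms}
\|u_c\|^2\le\frac{\min(\pi_c,d_c)}{2\beta},\quad
\Bigl\|\sum_{c\ge2}u_c\Bigr\|\le\epsilon\, m(\beta e^{-\ell}).
\end{equation}

\smallskip\noindent\emph{Moving cells.}
We will empty cells of total mass $s\le d_c$ and spread this mass evenly over the holes of a cell $c$. This deletes the vectors of the emptied cells and multiplies $u_c$ by $1-s/d_c$. Every light coordinate of the barycenter stays in $[0,v_i]$. By \eqref{eq:light}, the light variables lose at most $0.555$ times the decrease of $\xi^2$.

The heavy variables gain. Indeed, $\sum_{\Hv}h(p_i)$ is at least the entropy of $(\pi_c)$, which equals both
$$
h(\pi_1)+\epsilon\ell+\int_{\pi_0}^{1-\pi_1}(1+\ln z)\,dz
\quad\text{and}\quad h(\lambda)+\lambda E .
$$
Here $E$ is the entropy of $(\pi_c/\lambda)_{c\ge1}$, so that
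\begin{equation}\label{eq:E}
\frac{\lambda E}{\epsilon}=\ell+\ln\lambda+\frac{\pi_1}\epsilon\ln\Bigl(1+\frac\epsilon{\pi_1}\Bigr).
\end{equation}
Also $\sum_{\Hv}\eta(p_i)\ge\eta(\pi_1)+\eta(\epsilon)$, because $\eta$ is increasing and subadditive. With \eqref{eq:eta} and the trapezoid rule we obtain
\begin{align}
W-w(\pi_1)&\ge\epsilon\bigl[(1-\alpha)(\ell+\kappa)+2\alpha(1-\epsilon)\bigr],\label{eq:G1}\\
W-w(\lambda)&\ge(1-\alpha)\lambda E+4\alpha\pi_1\epsilon,\label{eq:G2}
\end{align}
where $\kappa=1+\frac12\ln(\pi_0(1-\pi_1))\ge0.698$. Wherever they are used below, these bounds decrease with $\alpha$, so we may replace $\alpha$ by an upper bound.

\smallskip\noindent\emph{Case 1: $|\Hv|=k$.}
Here $\beta=\gamma$, and we must show that $\lambda=0$. We first show that $\pi_1<0.013$. By \eqref{eq:light}--\eqref{eq:apriori},
\begin{equation}\label{eq:W}
W\le0.526\,\xi^2-0.263\,\rho(1+\rho)+0.03 .
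\end{equation}
Lemma \ref{lem:norm}(a), applied to $A_0$ and $A_1$, yields
$$
\|u_0+u_1\|^2\le\tfrac12\rho(1+\rho)+(2\pi_1+\epsilon/2)/\gamma .
$$
Moreover $\xi^2-\|u_0+u_1\|^2\le2\xi\|\sum_{c\ge2}u_c\|$. Therefore
$$
W\le0.03+\frac{1.052\,\pi_1}\gamma+\epsilon\Bigl[\frac{0.263}\gamma+0.958\,m(\gamma e^{-\ell})\Bigr],
$$
where the last term is absent if $\epsilon=0$.

If $\epsilon>0$, then $k\ge2$ and $\alpha\le\gamma/4$. The bracket in \eqref{eq:G1} is then at least $(1-\gamma/4)(\ell+0.698)+0.4\gamma$. Its excess over the bracket above is increasing in $\ell$ and concave in $\gamma$. At $\ell=\ln10$ this excess is more than $0.06$ for $\gamma=\frac12$ and more than $0.4$ for $\gamma=1$. So in either case $w(\pi_1)\le0.03+1.052\,\pi_1/\gamma$. Since $\alpha\le\gamma/2$,
$$
\Bigl(1-\frac\gamma2\Bigr)h(\pi_1)+\gamma\pi_1(1-\pi_1)-\frac{1.052\,\pi_1}\gamma\le0.03 .
$$
The left side is concave in each of $\pi_1$ and $\gamma$. It exceeds $0.031$ at the corners of $[0.013,0.2]\times[0.5,1]$ and of $[0.2,0.24]\times[0.6,1]$, so $(\pi_1,\gamma)$ lies in neither rectangle. If $\gamma\le0.6$, then \eqref{eq:W} gives $W<0.18<w(0.2)$, so $\pi_1<0.2$. This proves $\pi_1<0.013$.

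Now suppose that $\lambda>0$, and move all cells $c\ge1$ into the holes of cell $0$. There is room, since $\gamma\le1$. Let
$$
\ell'=\frac1\lambda\sum_{c\ge1}\pi_c\ln\frac1{\pi_c}\ge4.342 .
$$
As in \eqref{eq:norms}, $\xi^2$ decreases by at most
$$
2\xi\lambda\,m(\gamma e^{-\ell'})+\frac{2\lambda\|u_0\|^2}{d_0}\le\lambda\Bigl[1.82\,m(\gamma e^{-\ell'})+\frac1\gamma\Bigr].
$$
As in \eqref{eq:G1}, the heavy variables gain
$$
W\ge\lambda\bigl[(1-\alpha)(\ell'+1+\tfrac12\ln\pi_0)+2\alpha\pi_0\bigr].
$$
For $k=1$ we have $\lambda=\pi_1<0.013$, and this bracket is at least $(1-\gamma/2)(\ell'+0.99)+0.98\gamma$. For $k\ge2$ we have $\lambda\le0.2$, and it is at least $(1-\gamma/4)(\ell'+0.88)+0.4\gamma$, which is larger. The net gain divided by $\lambda$ is thus at least
$$
\Bigl(1-\frac\gamma2\Bigr)(\ell'+0.99)+0.98\gamma-1.011\,m(\gamma e^{-\ell'})-\frac{0.555}\gamma .
$$
This is increasing in $\ell'$ and concave in $\gamma$. At $\ell'=4.342$ it exceeds $0.2$ for both $\gamma=\frac12$ and $\gamma=1$. This contradicts maximality, so $\lambda=0$.

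\smallskip\noindent\emph{Case 2: $|\Hv|=k+1$.}
It suffices to show that $\epsilon=0$, because then only one heavy variable has $p_i>0$. Suppose that $\epsilon>0$.

We have $\beta=2\gamma>1$, hence $d_0<\lambda$. Also $\alpha\le\beta/4\le0.35$, and $\alpha\le5/16$ if $\lambda\le0.2$. Put
$$
D=\|u_0\|,\quad y=\|u_1\|,\quad M=m(e^{-\ell}),\quad t=\pi_1/\lambda .
$$
Then $y\le\sqrt{\pi_1/2}$ and $\ell=M^2/2+\ln(4/3)$. By \eqref{eq:ell}, $M\ge2$, and $M\ge2.42$ if $\epsilon<0.04$. By \eqref{eq:norms}, moving all cells other than $0$ and $1$ into the holes of cell $c\in\{0,1\}$ decreases $\xi^2$ by at most $\epsilon R_c$, where
$$
R_c=2(D+y)\bigl(M+\|u_c\|/d_c\bigr)+\epsilon M^2 .
$$

\emph{(a) Suppose $d_0\ge\epsilon$.} We move into cell $0$, so the gain is given by \eqref{eq:G1}. Let $\zeta=D/d_0$ and $D_0=\sqrt{\lambda/2}$. Lemma \ref{lem:norm}, applied to the holes, gives $\zeta\le m(\epsilon)\le M$ and $D\zeta\le\frac12$. Since $D,y\le D_0$, we have $y\zeta\le(D_0-D)M+D\zeta$, and hence
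$$
R_0\le2(y+D_0)M+2+\epsilon M^2 .
$$
If $\epsilon<0.04$, then $y+D_0\le0.7206$, and the net gain divided by $\epsilon$ is at least
\begin{multline*}
0.65(\ell+0.698)+0.672-0.555R_0\\ \ge0.302M^2-0.8M+0.202>0 .
\end{multline*}
If $\lambda\le0.2$, then $\kappa\ge0.776$. From $2yM\le\frac12+\pi_1M^2$ we get $R_0\le\sqrt{0.4}\,M+2.5+0.2M^2$. The net gain divided by $\epsilon$ is at least
\begin{multline*}
\tfrac{11}{16}(\ell+0.776)+0.5-0.555R_0\\ \ge0.232M^2-0.352M-0.157>0 .
\end{multline*}

From now on let $d_0<\epsilon$. Since $\delta\,m(\delta)$ increases on $(0,0.4]$, we have $D\le\epsilon M$, and so
$$
R_1\le2yM(1+\epsilon/d_1)+3\epsilon M^2+2y^2/d_1 .
$$
Here $d_1\ge\pi_0-\pi_1\ge0.48$, so there is room in cell $1$. The gain from moving there is given by \eqref{eq:G2} and \eqref{eq:E}.

\emph{(b) Suppose $\lambda>0.2$.} Then $\epsilon<0.04$ and $\pi_1>0.16$. Thus $R_1\le0.12M^2+0.751M+0.5$. The net gain divided by $\epsilon$ is at least
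\begin{multline*}
0.65\bigl(\ell+\ln0.2+4\ln\tfrac54\bigr)+0.224-0.555R_1\\ \ge0.258M^2-0.417M-0.333>0 .
\end{multline*}

\emph{(c) Suppose $\lambda\le0.2$ and $t\ge3/4$.} Put $\nu=\ell+\ln\lambda\ge\ln4$ and $N=\sqrt{0.4(\nu+\ln3.75)}\ge1.04$. Then
$$
\lambda M^2=2\lambda\bigl(\nu+\ln\tfrac3{4\lambda}\bigr)\le N^2 .
$$
Using $d_1\ge0.6$ and $\sqrt t\,(1+(1-t)/3)\le1$, we get $R_1\le\sqrt2N+\frac34N^2+\frac13$. The net gain divided by $\epsilon$ is at least
\begin{multline*}
\tfrac{11}{16}\bigl(\nu+3\ln\tfrac43\bigr)-0.555R_1\\ \ge1.302N^2-0.785N-0.501>0 .
\end{multline*}

\emph{(d) Suppose $\lambda\le0.2$ and $t<3/4$.} Let $q=(1-\rho)/2=\lambda-d_0$, so that $\pi_1<q\le0.2$. Lemma \ref{lem:lex}(b) and \eqref{eq:split} give
$$
W-w(q)+\pi_1^2\le0.526\,(\xi_1+D)^2 ,
$$
where $\xi_1=\|\sum_{c\ge1}u_c\|$. By \eqref{eq:eta}, $w'\ge1.328$ on $(0,0.2]$. Hence $w(\lambda)-w(q)\ge1.328\,d_0\ge2.656D^2$. Maximizing over $D$ gives
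$$
W-w(\lambda)+\pi_1^2\le0.656\,\xi_1^2 .
$$
Lemma \ref{lem:norm}(b) and the Cauchy--Schwarz inequality give $\xi_1^2\le2\lambda^2(E+\ln\frac3{4\lambda})$. We insert \eqref{eq:G2}, use $\frac54\pi_1\epsilon+\pi_1^2\ge t\lambda^2$, and obtain
$$
\tfrac{11}{16}E\le\lambda\Bigl[1.312\Bigl(E+\ln\frac3{4\lambda}\Bigr)-t\Bigr].
$$
Now $E\ge\max\{h(t),\ln(1/t)\}>0.56$. So for fixed $E$ and $t$ the right side increases with $\lambda\le0.2$, and therefore
$$
0.425E+0.2t\le0.347 .
$$
For $t\in[\frac12,\frac34]$, the left side exceeds $0.38$, by $E\ge h(t)$ and concavity. For $t\le\frac12$ it exceeds $0.39$, by $E\ge\ln(1/t)$ and monotonicity.

Each of (a)--(d) is contradictory, so $\epsilon=0$.
\end{IEEEproof}

By \cite{KKBS12}, a single variable carries at most the information $I_\alpha=h(\alpha)-\frac12h(2\alpha)=r\psi(1)$. We can now say how many such contributions all the variables together can supply.

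\begin{corollary}
For uniform inputs, any $n$ and any attainable $\alpha\in(0,\frac12]$,
$$
kI_\alpha\le\max_fJ(f)\le\bigl(k+\tfrac12\rho(1+\rho)\bigr)I_\alpha<(k+1)I_\alpha .
$$
\end{corollary}
\begin{IEEEproof}
A maximizer has $|v_i|=1$ for $k$ variables. In the other variables $A$ has density $\gamma$, so they satisfy $\sum v_i^2\le\frac12\rho(1+\rho)$ by Lemma \ref{lem:norm}(a). Finally, $\psi(v_i)\le v_i^2\psi(1)$.
\end{IEEEproof}

\subsection{Canalizing Depth under Uniform Distribution}
Every maximizer has canalizing depth at least $k$. One might hope to iterate Proposition \ref{prop:main} and reach a nested canalizing function. The next result shows that even one more step can fail. As in \cite{KOW}, the competitor is built from a Hamming ball.

\begin{proposition}\label{prop:depth}
There is a constant $a_0>0$ with the following property. Let $\alpha\in(0,\frac12)$, and let $j\ge k$ be an integer such that the distance $a$ from $2^j\alpha$ to the nearest integer satisfies $0<a<a_0$. Let $\alpha_n\to\alpha$, with $2^n\alpha_n$ an integer. Then, for uniform inputs and all large $n$, every maximizer of $J$ with $n$ inputs and density $\alpha_n$ has canalizing depth at most $j$.
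\end{proposition}
\begin{IEEEproof}
Suppose that the depth exceeds $j$, and consider the restriction left after $j$ steps. The discarded subcubes have measures divisible by $2^{-j}$. So the restriction takes its rarer value on a set $C\subseteq\Omega^{n-j}$ of density $a_n\to a$. It is canalizing, so $C$ lies in a half-cube.

Replacing $C$ by another set of the same size does not change the first $j$ coordinates of $v(A)$. The others form the vector $\pm\theta v(C)$, where $\theta=a_n2^{-j}/\alpha_n\le3a$. Their contribution to $\Psi$ lies between $\frac12\theta^2\|v(C)\|^2$ and $1+\theta^2$ times this value.

Let $G$ be standard normal and define $z_a$ by $\Pr[G\ge z_a]=a$. In what follows $n\to\infty$ first, and $o(1)$ refers to $a\to0$. The normal tail expansion gives
$$
\E[G\mid G\ge z_a]=z_a+\frac{1+o(1)}{z_a},\quad z_a^2-z_{2a}^2\to2\ln2 .
$$
Let $C^*$ consist of the $|C|$ points with the largest coordinate sums. By the central limit theorem,
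$$
\liminf_n\|v(C^*)\|^2\ge z_a^2+2-o(1).
$$

On the other hand, $\|v(C)\|^2=1+\|v(C')\|^2$ for a set $C'$ of density $2a_n$. Pinelis \cite{P12} proved that
$$
\Pr[S\ge z]\le(1+o(1))\Pr[G\ge z]\quad(z\to\infty),
$$
uniformly over all sums $S=\sum c_iX_i$ with $\sum c_i^2=1$. Choosing $(c_i)$ in the direction of $v(C')$, we get
$$
\|v(C')\|\le z_{2a}+\frac{\E(S-z_{2a})_+}{2a_n}\le z_{2a}+\frac{1+o(1)}{z_{2a}} .
$$
Thus $\limsup_n\|v(C)\|^2\le z_{2a}^2+3+o(1)$. Since $2\ln2>1$ and $a^2z_a^2\to0$, replacing $C$ by $C^*$ increases $\Psi$ when $a$ is small and $n$ is large.
\end{IEEEproof}

Taking $j=k$, we see that for $1-a_0<2^k\alpha<1$ and large $n$ the depth of every maximizer is exactly $k$. Furthermore, for almost every $\alpha$ the sequence $2^j\alpha$ is dense modulo $1$, so some $j$ satisfies the hypothesis. For such $\alpha$ and large $n$, no maximizer is nested canalizing. Indeed, a nested canalizing function of depth at most $j$ would make $2^j\alpha_n$ an integer.

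\subsection{Total Mutual Information under Product Distribution}\label{sec:prod}
The single-variable result of \cite{KKBS12} extends to product distributions. There a prescribed mean may be attainable only by a randomized function \cite{C15}, which outputs $+1$ with some probability $g(\x)$. We call such a function canalizing if $g\equiv0$ or $g\equiv1$ on a half-cube. Proposition \ref{prop:main} has no such extension.

\begin{proposition}
Let $X_1,X_2,X_3$ be independent with $\Pr[X_i=+1]=p$. As $p\to0$, every randomized canalizing function $f$ with the mean of the majority function satisfies
$$
J(f)\le\bigl(\tfrac56+o(1)\bigr)J(\mathrm{Maj}).
$$
\end{proposition}
\begin{IEEEproof}
Here $\alpha=3p^2-2p^3$. Let $K$ count the inputs equal to $+1$. Write each mutual information as the average divergence of the conditional law of $X_i$ from its prior. Given the output $-1$, this divergence is at most $-\ln(1-\alpha)$. Hence
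$$
J(f)=\alpha\ln(1/p)\,\E[K\mid f=+1]+O(\alpha).
$$
For majority the conditional expectation is at least $2$. Since $\alpha<p$, a canalizing function has $g\equiv0$ on a half-cube, and so at one of the three points with $K=2$. Given $f=+1$, the event $K\ge2$ then has probability at most $\frac23+o(1)$, and $K=3$ has probability $o(1)$. The conditional expectation is therefore at most $\frac53+o(1)$.
\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:disc}
For uniform inputs, canalization does not depend on favoring one input in advance. Maximizing the symmetric quantity $J$ already forces as many canalizing variables as the mean allows. In this sense the presumption of \cite{KKBS12} holds at every mean. Its nested version fails, for many inputs, at almost every limiting mean, and it can fail altogether for biased inputs.

The proof of Proposition \ref{prop:main} uses only upper bounds on the weight $\alpha$ in \eqref{eq:psi}. It therefore also applies with $\psi=\varphi$, where it concerns minimum entropy codes \cite{BKM}. If $N$ equally likely messages receive distinct binary words of a common length, and the sum of the bit entropies is minimal, then exactly $\lceil\log_2N\rceil$ bits are non-constant.

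We have not determined the function that remains after the $k$ canalizing variables are fixed. For $\gamma$ close to $1$ this is essentially the problem of maximizing the first order Fourier weight of a small set. We also leave open how much observation noise, or how much input bias, Proposition \ref{prop:main} can tolerate.

\appendix
The first bound below is classical; see \cite{FWY}. Part (b) is Chang's inequality with a constant gained from the moment method.

\begin{lemma}\label{lem:norm}
Let $C,C'$ be subsets of a cube with densities $\delta,\delta'$, and let $s(C)=\E[1_C(\X)\X]$.

(a) $\|s(C)\|^2\le\frac12\min(\delta,1-\delta)$ and
$$
\|s(C)+s(C')\|^2\le\tfrac12(1-\delta)+\tfrac32\delta' .
$$

(b) If $0<\delta\le0.4$, then $\|v(C)\|\le m(\delta)$.
\end{lemma}
\begin{IEEEproof}
(a) The function $o_C(\x)=\frac12(1_C(\x)-1_C(-\x))$ has the first order coefficients $s(C)$. It takes values in $\{0,\pm\frac12\}$ and is non-zero with probability at most $2\min(\delta,1-\delta)$. In particular, $\E[o_Co_{C'}]\le\delta'/2$. Apply Parseval's identity to $o_C$ and to $o_C+o_{C'}$.

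(b) Let $z=\|v(C)\|^2$. We may assume $z\ge1.25$, since $m(0.4)^2>1.25$. The variable $S=\langle v(C),\X\rangle/\sqrt z$ is symmetric, and its even moments are at most the Gaussian ones. By Jensen's inequality, $\delta z^j\le\E S_+^{2j}\le(2j-1)!!/2$. Hence
$$
\delta e^{z/2}\le c_j(z):=\frac{(2j-1)!!\,e^{z/2}}{2z^j}\quad(j\ge1).
$$
Each $c_j$ is log-convex, and $c_1(1.25)$ and $c_1(3)$ are below $\frac34$. Moreover $c_{j+1}(2j+1)=c_j(2j+1)$ and
$$
\frac{c_j(2j+1)}{c_j(2j-1)}=e\Bigl(\frac{2j-1}{2j+1}\Bigr)^j\le1 .
$$
So $\min_jc_j(z)\le\frac34$ for all $z\ge1.25$.
\end{IEEEproof}

In the remaining lemmas, $A$ is an increasing maximizer of $\Psi$, with the notation of the proof of Proposition \ref{prop:main}. Let
$$
T=\sum_ih(p_i)-\ln|A|=\ln\frac1\alpha-\sum_i\varphi(v_i)
$$
be the divergence of the law of $\Z$ from the product of its marginals. Suppose that $Y_1,\dots,Y_j$ are functions of disjoint groups of coordinates of $\Z$, and let $\Z'$ consist of all other coordinates. By data processing,
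\begin{equation}\label{eq:dp}
T\ge\sum_iH(Y_i)-H(Y_1,\dots,Y_j\mid\Z').
\end{equation}

\begin{lemma}\label{lem:lex}
Let $q=(1-\rho)/2$.

(a) $\Psi(A)\ge k\psi(1)+0.263\,\rho(1+\rho)-0.03$.

(b) If $q\le\frac15$, then $\Psi(A)\ge(k+1)\psi(1)-w(q)+q^2$.

(c) $T<0.308$.
\end{lemma}
\begin{IEEEproof}
Compare $A$ with the first $|A|$ points in lexicographic order. The barycenter of this set has $k$ coordinates $1$, followed by $\rho$. If $\rho<\frac13$, the next coordinate is $\rho$ again. Otherwise choose $j\ge1$ with $2^{-j-1}<q/(1-q)\le2^{-j}$. Then the next $j$ coordinates equal $q$, and the one after them is $2^{-j}(1-q)-q$. Listed coordinates equal to zero may be absent.

Let $Q$ be the sum of the squares of the coordinates after the first $k+1$. By \eqref{eq:series},
$$
\Psi(A)\ge k\psi(1)+\psi(\rho)+Q/2 .
$$
If $q\le\frac15$, then $j\ge2$, which gives (b).

For (a) it suffices to show that
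$$
\Delta=0.263\,\rho-0.237\,\rho^2-\rho^4/16-Q/2\le0.03 .
$$
On each interval below, we bound $\rho^4$ from below by its tangent at $\rho_0$ and maximize the resulting concave quadratic.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\rho & Q\ge & \rho_0 & \Delta\le\\ \hline
{[0,\frac13)} & \rho^2 & 0 & 0.0235\\
{[\frac13,\frac35)} & (5-14\rho+13\rho^2)/16 & \frac12 & 0.0296\\
{[\frac35,\frac79)} & (41-94\rho+57\rho^2)/64 & \frac23 & 0.0291\\
{[\frac79,1)} & 3(1-\rho)^2/4 & \frac23 & 0.0222
\end{array}
$$

For (c), note that $T\le\ln(1/\alpha)-\Psi(A)$, that $\ln2-\psi(1)\le\alpha(\ln2-\frac12)$, and that $k\alpha\le\gamma/2$. With $z=1+\rho\in[1,2)$, part (a) gives
$$
T\le\ln z-0.263\,z(z-1)+0.0966/z+0.03 .
$$
The right side is concave. At $z=1.61$ its value is below $0.30795$, and its derivative is below $2\cdot10^{-5}$ in absolute value.
\end{IEEEproof}

The next proof uses a cosine to estimate a first absolute moment, in the spirit of Haagerup \cite{H81}.

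\begin{lemma}\label{lem:light}
The light variables satisfy $\xi<0.91$.
\end{lemma}
\begin{IEEEproof}
Otherwise take a minimal $B\subseteq\Lt$ such that $\sigma=\|(v_i)_{i\in B}\|\ge0.91$. Then $\sigma\le1.05$, and the unit vector $c=(v_i/\sigma)_{i\in B}$ has entries in $[0,1/\sqrt3]$. We claim that every non-empty $C\subseteq\Omega^B$, with density $\delta$ and $\tau=\langle c,v(C)\rangle$, satisfies
\begin{equation}\label{eq:line}
1.2\,\tau+\ln\delta\le0.347 .
\end{equation}

Given the claim, apply \eqref{eq:dp} to the single coordinates in $B$. Conditioned on $\Z'$, they are uniform on a set $C$, and $\E\tau=\sigma$. Hence
$$
T\ge\E\ln\frac1\delta-\sum_{i\in B}\varphi(v_i)\ge1.2\,\sigma-0.347-0.526\,\sigma^2 .
$$
This concave function exceeds $0.309$ at $\sigma=0.91$ and at $\sigma=1.05$, contradicting Lemma \ref{lem:lex}(c).

To prove the claim, let $t_0=\frac34-\frac1\pi$. For all real $z$,
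$$
\max(|z|,t_0)\le\frac{3+z^2}4-\frac1\pi\cos\frac{\pi z}2 .
$$
The bound for $t_0$ is clear. With $|z|=2+s$, the bound for $|z|$ reads $\frac14(s^2-1)+\frac1\pi\cos\frac{\pi s}2\ge0$. This even function has derivative $\frac12(s-\sin\frac{\pi s}2)$, so its minimum is $0$, at $|s|=1$.

Let $S=\sqrt3\sum_{i\in B}c_iX_i$. Then $\E S^2=3$ and
$$
\E\cos(\pi S/2)=\prod_{i\in B}\cos(\pi\sqrt3c_i/2)\ge0 .
$$
By symmetry, $\E|S\pm t_0|=\E\max(|S|,t_0)\le\frac32$. Correlating $S\pm t_0$ with $2\cdot1_C-1$ gives
$$
\tau\le\frac{3-2t_0|2\delta-1|}{4\sqrt3\,\delta}.
$$
We use this on $[0.3,0.5]$ and $[0.5,0.9]$, and we use $\tau\le(2\delta)^{-1/2}$ on $[0.15,0.3]$. On each interval the resulting bound for the left side of \eqref{eq:line} is convex in $\ln\delta$. Its values at the endpoints are at most $(0.329,\,0.3461)$, $(0.3461,\,0.340)$ and $(0.294,\,0.346)$, respectively.

For $\delta\ge0.9$, Lemma \ref{lem:norm}(a) gives $\tau<\frac14$. For $\delta\le0.15$, the bound $1.2\,m(\delta)+\ln\delta$ increases with $\delta$ and is below $0.26$.
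\end{IEEEproof}

\begin{lemma}\label{lem:heavy}
We have $\lambda\le0.2$ or $\epsilon<0.04$.
\end{lemma}
\begin{IEEEproof}
Let $B_1,B_2$ be disjoint sets of variables. Let $Y_j$ indicate that $Z_i=-1$ for some $i\in B_j$, and put $y_j=\E Y_j$. With $a_1=\ln4$ and $a_2=\ln(27/4)$, we claim that
\begin{equation}\label{eq:two}
H(Y_1,Y_2\mid\Z')\le a_1y_1+a_2y_2 .
\end{equation}
We prove this for each value of $\Z'$. The remaining coordinates are then uniform on an increasing set of some size $N$, and exactly one of its points has $Y_1=Y_2=0$.

For $N\le2$ the bound is immediate. For $N=3$ the other two points either have the same $(Y_1,Y_2)$, and $h(\frac13)\le\frac23a_1$, or they do not, and $\ln3=\frac13(a_1+a_2)$. For $N\ge4$, apply Gibbs' inequality to the three non-zero values, with weights $\frac14,\frac4{27},\frac1{27}$. It shows that the entropy exceeds the claimed bound by at most
$$
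h(1/N)+(1-1/N)\ln\tfrac{47}{108}<0 .
$$
This proves \eqref{eq:two}.

By \eqref{eq:dp}, $T\ge h(y_1)-a_1y_1+h(y_2)-a_2y_2$. This concave function exceeds $0.309$ at the four points
$$
(0.1,0.1),\ (0.16,0.04),\ (0.24,0.04),\ (0.24,0.24).
$$
Since the two sets may be interchanged, there are no disjoint sets with
\begin{equation}\label{eq:forbid}
y_1,y_2\in[0.04,0.24],\qquad y_1+y_2\ge0.2 .
\end{equation}

Now suppose that $\lambda>0.2$ and $\epsilon\ge0.04$. Let $i_0$ be a heavy variable with the largest $p_i$. Starting from $\{i_0\}$, add heavy variables to $B_1$ until $y_1\ge0.04$. Then $p_{i_0}\le y_1\le0.24$, and $B_1=\{i_0\}$ unless $y_1<0.08$.

Put $y^*=\max(0.04,\,0.2-y_1)$. The set of all other heavy variables has $y_2\ge\lambda-y_1$, and also $y_2\ge\epsilon$ if $B_1=\{i_0\}$. So it has $y_2\ge y^*$. If one of these variables has $p_i\ge y^*$, let it form $B_2$. Otherwise add them to $B_2$ one at a time until $y_2\ge y^*$; then $y_2\le y^*+\min(y^*,y_1)\le0.2$. In both cases \eqref{eq:forbid} holds, which is a contradiction.
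\end{IEEEproof}

\end{document}
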